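# The sharp factor four in the solvability of nonlinear variational-like inequalities on bounded sets

Claude

*Autonomous unpublished manuscript*

We study how large a relaxed monotone or Lipschitz perturbation a coercive bilinear form can absorb in a variational-like inequality on a bounded closed convex set. In every infinite-dimensional Banach space carrying such a form, solvability can fail once the perturbation constant exceeds four times the essential coercivity constant. The factor four is sharp: for a suitable renorming of $\ell_2$, every smaller constant gives solvability under standard continuity, antisymmetry and diagonal concavity assumptions.

## 1. Introduction

Liu, Sun, Shim and Kang [11], extending work of Ding [6], considered variational-like inequalities containing a bilinear form $a$ with coercivity constant $c$ and bound $d$. Their Theorem 3.2 allows the nonlinear part to violate monotonicity by an amount $\mu=\alpha+\beta\gamma\delta$, provided that $\mu<c$. For uniqueness, or for unbounded constraint sets, one-dimensional examples show that $c$ cannot be increased. The remaining question is existence on bounded sets.

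Compactness methods give partial answers. Pseudomonotonicity [2] allows one to replace $c$, in the classical case, by the essential (Gårding) coercivity constant $c_e$. The theorems of Darbo [5] and Sadovskii [12] also reach beyond contractions. In the other direction, Benyamini and Sternfeld [1] and Lin and Sternfeld [10] constructed Lipschitz mappings without approximate fixed points; see [4] for the related quantitative problems. These results locate the threshold when $a$ is the inner product defining the norm, but not for a general norm.

In this paper we prove that, in infinite dimensions, the threshold $\mu^*$ for solvability on bounded sets (Definition 2.1) satisfies

$$c_e\le\mu^*\le\min\{d,\,4c_e\},$$

and that both bounds are attained for every value of $d/c_e$. In particular, there is a space in which the existence condition $\mu<c$ can be replaced on bounded sets by $\mu<4c$, and by no larger multiple of $c$. In that space, solution sets need not be compact once $\mu>2c$. Our existence proof uses the connectedness of a branch of Galerkin solutions in place of compactness. We also show that the sharp factor for the existence of energy minimizers is three.

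## 2. Preliminaries

Let $B$ be an infinite-dimensional real Banach space and let $a$ be a coercive continuous bilinear form on $B$. Put

$$c=\inf_{\|v\|=1}a(v,v),\qquad c_e=\sup_Y\ \inf_{v\in Y,\ \|v\|=1}a(v,v),\qquad d=\sup_{\|u\|=\|v\|=1}a(u,v),$$

where $Y$ ranges over the closed subspaces of finite codimension. Then $0<c\le c_e\le d$. The inner product $(u,v)=\frac12[a(u,v)+a(v,u)]$ defines an equivalent norm $|\cdot|$, so $B$ is reflexive. We write $|\cdot|_p$ for the norm of $\ell_p$ and $e_n$ for the unit vectors.

The problem of [11] is to find $u\in D$ with $f(u)<\infty$ such that

$$\langle Fu,\eta(v,u)\rangle+a(u,v-u)\ge f(u)-f(v),\quad\forall v\in D,\tag{2.1}$$

where $Fu=N(Tu,Au)-z^*$.

*Definition 2.1.* Let $\mu>0$. Problem (2.1) is *$\mu$-admissible* if the following hold.

- (H1) $D\subset B$ is nonempty, bounded, closed and convex, and $f:D\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous.
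- (H2) $F:D\to B^*$ is continuous. The mapping $\eta:D\times D\to B$ is continuous in its first argument, $\eta(u,v)=-\eta(v,u)$, and $\|\eta(u,v)\|\le\delta\|u-v\|$ for some $\delta$.
- (H3) $\sum\lambda_i\langle Fu,\eta(u,v_i)\rangle\le0$ for every convex combination $u=\sum\lambda_iv_i$ of points of $D$.
- (H4) $\langle Fu-Fv,\eta(u,v)\rangle\ge-\mu\|u-v\|^2$ for all $u,v\in D$.

The *threshold* $\mu^*(B,a)$ is the supremum of those $\mu$ for which every $\mu$-admissible problem has a solution. We set $q(h)=|h|^2-\mu\|h\|^2$.

Two special cases should be noted.

(A) In [11, Theorem 3.2], $N$ is $\eta$-relaxed monotone with constant $\alpha$ in the first argument and $\beta$-Lipschitz in the second, and $A$ is $\gamma$-Lipschitz. As in its proof, we take these conditions to replace the monotonicity assumptions of [11, Theorem 3.1]. Then (H2)–(H4) hold with $\mu=\alpha+\beta\gamma\delta$, and (H3) is the 0-diagonally concave relation.

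(B) If $\eta(u,v)=u-v$ and $F$ is Lipschitz with constant $\gamma<\mu$, then (H2)–(H4) hold. This is an instance of (A), with $N(y,z)=z$, $T=0$, $A=F$, $z^*=0$, $\beta=\delta=1$ and $\alpha=\mu-\gamma$.

*Remark 2.2.* Let $\mu>c$. Take a unit vector $e$ with $a(e,e)<\mu$ and a norming functional $e^*$. Put $Fu=-a(e,e)\langle e^*,u\rangle e^*$, $\eta(u,v)=u-v$ and $f=0$. Every point of $D=[-e,e]$ solves (2.1), while for $F-e^*$ there is no solution on $D=\mathbb Re$. This is why we study only existence on bounded sets.

We use two classical results.

**LEMMA 2.3.** (a) (Fan [7]) *Let $X$ be a nonempty subset of a Hausdorff topological vector space, and let $G(v)$, $v\in X$, be compact sets. If $\operatorname{co}\{v_1,\dots,v_m\}\subset\bigcup_iG(v_i)$ for every finite subset of $X$, then $\bigcap_vG(v)\ne\emptyset$.*

(b) (Browder [3]) *Let $K\subset\mathbb R^n$ be nonempty, compact and convex, and let $h:[0,1]\times K\to K$ be continuous. Then $\{(t,x):h(t,x)=x\}$ has a connected subset meeting both $\{0\}\times K$ and $\{1\}\times K$.*

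The proof in [11] deduces weak lower semicontinuity from norm continuity, which is not valid in general. We therefore treat the monotone case independently, by Minty's device.

**LEMMA 2.4.** *Assume (H1). Let $g:D\times D\to\mathbb R$ be continuous in its first argument, with $|g(u,v)|\le M(u)|u-v|$ for a continuous function $M$. Suppose that $g(u,v)+g(v,u)\le0$, and that $\sum\lambda_ig(u,v_i)\ge0$ for every convex combination $u=\sum\lambda_iv_i$. Then some $u\in\operatorname{dom}f$ satisfies $g(u,v)\ge f(u)-f(v)$ for all $v\in D$.*

*Proof.* Let $\Pi\subset D$ be a polytope and let $u$ lie in its relative interior. The convex envelope of $g(u,\cdot)$ on $\Pi$ is finite and vanishes at $u$. A subgradient $p$ at $u$, taken parallel to $\Pi$, satisfies

$$(p,v-u)\le g(u,v)\quad(v\in\Pi),\qquad|p|\le M(u).$$

The second inequality follows from the first with $v=u+tp$. By continuity, such a $p$ exists for every $u\in\Pi$. For fixed $u$, the sets of such $p$, indexed by the polytopes containing $u$, are weakly compact and have the finite intersection property. Hence there is $p(u)$ with $(p(u),v-u)\le g(u,v)$ for all $v\in D$. It follows that $p$ is monotone.

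For $v\in\operatorname{dom}f$, the set $G(v)=\{u\in D:(p(v),u-v)+f(u)\le f(v)\}$ is weakly compact. If $u=\sum\lambda_iv_i$, then

$$\sum\lambda_i\big[(p(v_i),u-v_i)+f(u)-f(v_i)\big]\le\sum\lambda_i(p(u),u-v_i)=0.$$

Lemma 2.3(a) gives a point $u\in\bigcap G(v)$. Let $v\in\operatorname{dom}f$ and $v_t=u+t(v-u)$, $0<t<1$. From $u\in G(v_t)$ and convexity we get $(p(v_t),v-u)\ge f(u)-f(v)$. Thus $g(v_t,v)\ge(1-t)(f(u)-f(v))$, and we let $t\to0$. $\square$

**LEMMA 2.5.** *For every $\mu$-admissible problem there is a sequence $(u_k)$ in $D$ such that*

1. *$|u_{k+1}-u_k|\to0$;*
2. *every norm cluster point of $(u_k)$ solves (2.1);*
3. *$\limsup_n\limsup_mq(u_{k_n}-u_{k_m})\le0$ for every weakly convergent subsequence $(u_{k_n})$.*

*Proof.* Put $\lambda=\mu/c$, so that $q(h)+\lambda|h|^2\ge|h|^2$. For each $x\in B$, Lemma 2.4 applies to

$$g_x(u,v)=\langle Fu,\eta(v,u)\rangle+a(u,v-u)+\lambda(u-x,v-u).$$

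Let $u,u'$ be solutions corresponding to $x,x'$. Adding their inequalities gives

$$q(u-u')+\lambda\big((u-x)-(u'-x'),\,u-u'\big)\le0.\tag{2.2}$$

Hence $|u-u'|\le\lambda|x-x'|$. Thus $u=Jx$ defines a Lipschitz mapping $J:B\to D$, whose fixed points solve (2.1).

Since $J$ is continuous, it has a closed, separable, infinite-dimensional invariant subspace $H$. Let $(\psi_n)_{n\ge1}$ be an orthonormal basis of $H$, and set

$$P_t=\sum_n\min\{1,(t-n+1)^+\}(\cdot,\psi_n)\psi_n,\qquad Z=\{(t,x)\in[0,\infty)\times H:x=P_tJx\}.$$

For each $n$, the set $Z\cap\{t\le n\}$ is compact. By Lemma 2.3(b), it contains a connected set joining the level $t=n$ to $(0,0)$, the only point of $Z$ with $t=0$.

Write each $Z\cap\{n-1\le t\le n\}$ as a finite union of nonempty closed sets of diameter at most $1/n$. Join two of these sets when they intersect. The resulting graph is locally finite and has an infinite component. By König's lemma it contains an infinite simple path. Choosing $(t_k,x_k)$ in the successive sets of this path, we obtain $t_k\to\infty$ and $|x_{k+1}-x_k|\to0$.

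Put $u_k=Jx_k$. Then (1) holds. Since $x_k=P_{t_k}u_k$ and $P_t\to I$ strongly on $H$, so does (2). The vectors $r_k=u_k-x_k=(I-P_{t_k})u_k$ satisfy $r_k\rightharpoonup0$ and $(r_k,u_k)\ge0$. By (2.2),

$$q(u_k-u_l)\le\lambda(r_k,u_l)+\lambda(r_l,u_k).$$

Letting first $l$ and then $k$ tend to infinity along the subsequence proves (3). $\square$

For $x\in\ell_2$, let $\iota(x)$ be the least index at which $|x(i)|$ is maximal. Let

$$\Gamma(x)=|x|_\infty-\sup_{i\ne\iota(x)}|x(i)|$$

be the gap between the two largest moduli. We need two facts.

- (F1) If $|x-y|_\infty<\Gamma(x)/2$, then $\iota(y)=\iota(x)$.
- (F2) If $b_n\rightharpoonup0$ and $\liminf\Gamma(b_n)>0$, then $\iota(b_n)\to\infty$. If also $y\in\ell_2$ and $\iota(b_n+y)\to\infty$, then $\iota(b_n+y)=\iota(b_n)$ for large $n$.

For the last assertion, note that $y$ tends to zero along both sequences of indices, so $|b_n(\iota(b_n+y))|\ge|b_n|_\infty-o(1)$.

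The next lemma is the main step of the existence proof. Its idea is that a slowly moving sequence cannot pass mass from one coordinate to another without producing a tie. The difficulty is that the tie must be measured from the weak limit of the very subsequence along which it occurs.

**LEMMA 2.6.** *Let $(u_k)$ be bounded in $\ell_2$, with $|u_{k+1}-u_k|_\infty\to0$. Then there is a subsequence $u_{k_n}\rightharpoonup w$ such that $\Gamma(u_{k_n}-w)\to0$.*

*Proof.* Let $X$ be a closed ball containing the sequence, and let $\rho$ metrize its weak topology. Suppose that the assertion fails. Then for each $w\in X$ there is $\varepsilon_w>0$ such that

$$\Gamma(u_k-w)\ge\varepsilon_w\quad\text{whenever }k\ge1/\varepsilon_w\text{ and }\rho(u_k,w)\le\varepsilon_w.\tag{2.3}$$

Write $\iota_k(w)=\iota(u_k-w)$. By (F2),

$$k_n\to\infty,\quad u_{k_n}\rightharpoonup w\quad\Longrightarrow\quad\iota_{k_n}(w)\to\infty.\tag{2.4}$$

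Call a set of integers $S=\bigcup_{n\ge1}[s_n,t_n]$, with $s_n<t_n<s_{n+1}-1$, a *switch* if there are $v,w\in X$ such that

$$u_{s_n}\rightharpoonup v,\qquad u_{t_n}\rightharpoonup w,\qquad\iota_{s_n}(v)\ne\iota_{t_n}(w)\quad\text{for all }n.\tag{2.5}$$

The intervals $[s_n,t_n]$ are its *runs*, and $v,w$ are its *ends*. Any intervals with $s_n<t_n$, $s_n\to\infty$ and (2.5) give a switch after passing to a subsequence. Let $L(S)$ be the nonempty weakly compact set of weak cluster points of $(u_k)_{k\in S}$.

Switches exist: by (2.4), the index $\iota_k(w)$ changes infinitely often along any subsequence converging weakly to $w$.

*Step 1. If $S_1\supset S_2\supset\cdots$ are switches, there is a switch $S$ such that every $S\setminus S_j$ is finite.*

Let $v_j,w_j$ be the ends of $S_j$. We may assume that $v_j\rightharpoonup v$ and $w_j\rightharpoonup w$.

Suppose first that, for infinitely many $j$, infinitely many runs $[s,t]$ of $S_j$ satisfy $\iota_s(v)\ne\iota_t(w)$. For each such $j$, choose one of them with $s\ge j$ and $\rho(u_s,v_j)+\rho(u_t,w_j)<1/j$. These intervals give the required switch.

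Otherwise, for every large $j$, all but finitely many runs $[s,t]$ of $S_j$ satisfy $\iota_s(v)=\iota_t(w)$. For such $j$, the numbers $\iota_s(v)$ have an upper bound $m_j$ over the runs of $S_j$. Indeed, if they tended to infinity along some runs, (2.3) and (F2) would eventually give

$$\iota_s(v_j)=\iota_s(v)=\iota_t(w)=\iota_t(w_j),$$

contrary to (2.5).

Choose a left endpoint $\sigma_i\ge i$ of a run of $S_i$ with $\rho(u_{\sigma_i},v_i)<1/i$. Then $u_{\sigma_i}\rightharpoonup v$, so $\iota_{\sigma_i}(v)\to\infty$. Fix a large $j$. For $i\ge j$, the point $\sigma_i$ lies in a run $[s,t]$ of $S_j$, and $s\to\infty$ as $i\to\infty$. Take $i\ge j$ so large that

$$s\ge j,\qquad\rho(u_s,v_j)<1/j,\qquad\iota_{\sigma_i}(v)>m_j.$$

Then $s<\sigma_i$, $[s,\sigma_i]\subset S_j$ and $\iota_s(v)\ne\iota_{\sigma_i}(v)$. As $j\to\infty$, these intervals give the required switch, with both ends equal to $v$.

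*Step 2. There is a switch $S$ such that $L(S')=L(S)$ for every switch $S'\subset S$.*

Let $(V_j)_{j\ge1}$ be a base of $(X,\rho)$, and let $S_0$ be a switch. Choose a switch $S_j\subset S_{j-1}$ with $L(S_j)\cap V_j=\emptyset$ if there is one, and put $S_j=S_{j-1}$ otherwise. Take $S$ from Step 1.

If $S'\subset S$ is a switch and $L(S')\ne L(S)$, some $V_j$ meets $L(S)$ and misses $L(S')$. Deleting finitely many runs of $S'$ gives a switch inside $S_{j-1}$. Hence $L(S_j)$ misses $V_j$, which contradicts $L(S)\subset L(S_j)$.

*Step 3. The switch of Step 2 cannot exist.*

Let $S=\bigcup[s_n,t_n]$ have ends $v,w$. The function $|\cdot|_2$ is lower semicontinuous on the compact metric space $(L(S),\rho)$. By Baire's theorem it has a point of continuity $z$. Weak convergence to $z$ within $L(S)$ then implies norm convergence. Choose $0<r<\varepsilon_z$ such that

$$y\in L(S),\quad\rho(y,z)\le r\quad\Longrightarrow\quad|y-z|_2<\varepsilon_z/2.\tag{2.6}$$

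Give $s_n$ the label $\iota_{s_n}(v)$ and $t_n$ the label $\iota_{t_n}(w)$. Give each other $k\in S$ with $\rho(u_k,z)<r$ the label $\iota_k(z)$.

If labelled integers $k_n\to\infty$ satisfy $u_{k_n}\rightharpoonup y$, then the label of $k_n$ equals $\iota_{k_n}(y)$ for large $n$. For endpoints this is immediate. For the other labelled integers it follows from (2.3), (2.6) and (F1).

Each run contains two successive labelled integers $s_n'<t_n'$ with different labels. By the preceding paragraph, a subsequence of the intervals $[s_n',t_n']$ forms a switch $S'\subset S$. If $t_n'=s_n'+1$ infinitely often, then the ends of $S'$ coincide, and (2.3) and (F1) contradict (2.5).

Thus all late runs of $S'$ have interior points. These points are unlabelled, so they satisfy $\rho(u_k,z)\ge r$. Each endpoint is adjacent to one of them, and $u_{k+1}-u_k\rightharpoonup0$. Therefore $z\notin L(S')$, contrary to Step 2. $\square$

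The next construction uses the chain of two-dimensional cells of Lin and Sternfeld [10] and the familiar device of averaging with the identity. The value $4$ comes from our choice of retraction.

**LEMMA 2.7.** *Let $\Delta=\{x\in\ell_1:x\ge0,\ |x|_1\le2\}$. For every $L>4$ there is $\Theta:\ell_\infty\to\Delta$ such that*

$$|\Theta x-\Theta x'|_1\le L|x-x'|_\infty,\qquad\inf_{x\in\ell_\infty}|x-\Theta x|_\infty>0.$$

*Proof.* Let $C$ consist of the nonnegative sequences supported in some set $\{n,n+1\}$, and let $C_1=\{y\in C:|y|_\infty\le1\}$. Define

$$(Rx)(n)=\min\Big\{1,\Big(x(n)-\sup_{|k-n|\ge2}x(k)^+\Big)^+\Big\}.$$

Two coordinates of $Rx$ at distance at least two cannot both be positive. Thus $R$ retracts $\ell_\infty$ onto $C_1$, and $0\le Rx\le x^+$.

Each coordinate of $R$ is $2$-Lipschitz. At almost every point of a segment, all coordinates of $R$ are differentiable along the segment, and those that vanish have derivative zero. At most two do not vanish. Integration gives

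$$|Rx-Rx'|_1\le4|x-x'|_\infty.\tag{2.7}$$

For $t=n+\tau$ with $0\le\tau\le1$, put $e(t)=(1-\tau)e_n+\tau e_{n+1}$. Each nonzero $y\in C$ is uniquely of the form $re(t)$, with $r=|y|_1$ and $t\ge1$. Let $h(t)=\min\{1,(t-3)^+\}$ and $\sigma(t)=\max\{1,t-3\}$. Define $\Phi:C\to C_1$ by

$$\Phi(re(t))=\begin{cases}e_1,&0\le5r\le1,\\ \big(1-(5r-1)h(t)\big)e_1,&1\le5r\le2,\\ \big(1-(3-5r)h(t)\big)e(\sigma(t)),&2\le5r\le3,\\ e\big(\sigma(t)+5(5r-3)\big),&3\le5r\le4,\\ e(\sigma(t)+5),&5r\ge4.\end{cases}$$

The formulas agree on overlaps, since $\sigma(t)=1$ whenever $h(t)<1$.

On the quadrant spanned by $e_n,e_{n+1}$, the functions $r$ and $t$ are Lipschitz where $r\ge1/5$, uniformly in $n$. So $\Phi$ has a common Lipschitz constant $K$ on these quadrants for $|\cdot|_1$. For $y,y'\in C$, the coordinatewise minimum $y\wedge y'$ shares a quadrant with each of them, and

$$|y-y'|_1=|y-y\wedge y'|_1+|y\wedge y'-y'|_1.$$

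Hence $\Phi$ is $K$-Lipschitz on $C$.

For $y=re(t)$, one of two cases occurs. Either $r\le4/5$ and $|\Phi y|_1=1$, or $r\ge1/5$ and $\Phi y$ is a multiple of some $e(s)$ with $|s-t|\ge2$. In the second case, $y$ and $\Phi y$ have disjoint supports. In both cases $|\Phi y-y|_1\ge1/5$. Since $\Phi y-y$ has at most four nonzero coordinates, $|\Phi y-y|_\infty\ge1/20$.

Choose $0<\varepsilon<1$ with $4(1+\varepsilon K)\le L$, and put $\Theta=(1-\varepsilon)R+\varepsilon\Phi R$. The Lipschitz estimate follows from (2.7).

Fix $x$, and write $\kappa=|x-\Theta x|_\infty$, $y=Rx$ and $z=\Phi y$. Coordinatewise, $y\le x^+\le\Theta x+\kappa$, so $y-z\le\kappa/\varepsilon$. Put $x'=(1-\varepsilon)(y\wedge z)+\varepsilon z$. Then

$$|\Theta x-x'|_\infty\le(1-\varepsilon)\kappa/\varepsilon,\qquad|x-x'|_\infty\le\kappa/\varepsilon.$$

Since $0\le x'\le z$, we have $Rx'=x'$, and therefore $|y-x'|_\infty\le2\kappa/\varepsilon$. Consequently,

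$$\varepsilon/20\le\varepsilon|z-y|_\infty=|\Theta x-y|_\infty\le3\kappa/\varepsilon.$$

Thus $\kappa\ge\varepsilon^2/60$. $\square$

Our last lemma is a quantitative form, in this setting, of Johnson's observation [9] that the inclusion $\ell_1\to\ell_\infty$ factors through every noncompact operator.

**LEMMA 2.8.** *For every $c'>c_e$ there are $\varphi_n\in B$ and $\varphi_n^*\in B^*$ with*

$$a(\varphi_n,\varphi_m)=\langle\varphi_n^*,\varphi_m\rangle=\delta_{nm},\qquad\|\varphi_n^*\|^2\le c'.$$

*Proof.* Choose $b<c_e^{-1/2}$ and $0<\varepsilon<1$ with $(1-\varepsilon)b\ge c'^{-1/2}$. By the definition of $c_e$, we can choose inductively vectors $\varphi_n$, with norming functionals $g_n$ of norm one, such that $|\varphi_n|=1$, $\|\varphi_n\|\ge b$, and

$$a(\varphi_n,\varphi_m)=a(\varphi_m,\varphi_n)=\langle g_m,\varphi_n\rangle=0\quad(m<n).$$

We may assume that $(g_n)$ converges weakly. Since $\varphi_m\rightharpoonup0$, we have $\lim_m\lim_n\langle g_n,\varphi_m\rangle=0$. Passing to a further subsequence gives $|\langle g_n,\varphi_m\rangle|\le\varepsilon b2^{-m}$ for $m<n$.

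For a finite sum $u=\sum x(n)\varphi_n$, testing with $g_{\iota(x)}$ yields $\|u\|\ge(1-\varepsilon)b|x|_\infty$. Extend the coordinate functionals by the Hahn–Banach theorem. $\square$

## 3. Nonexistence and existence theorems

We first bound the threshold in every space, and then show that the bound is attained.

**THEOREM 3.1.** *Let $B$ be an infinite-dimensional Banach space with a coercive continuous bilinear form $a$, and let $\mu>\min\{d,4c_e\}$. There are a bounded closed convex set $D$ with nonempty interior, a mapping $F:B\to B^*$ with Lipschitz constant less than $\mu$, and $\kappa>0$ such that*

$$\inf_{v\in D}\big[\langle Fu,v-u\rangle+a(u,v-u)\big]\le-\kappa,\quad\forall u\in D.\tag{3.1}$$

*Thus (2.1), with $\eta(u,v)=u-v$ and $f=0$, is $\mu$-admissible and has no solution, even approximately.*

*Proof.* Suppose first that $\mu>4c_e$. Choose $L>4$ and $c'>c_e$ with $Lc'<\mu$, and apply Lemmas 2.7 and 2.8. Define $E:\ell_2\to B$, $Q:B\to\ell_\infty$ and $F:B\to B^*$ by

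$$Ex=\sum_nx(n)\varphi_n,\qquad Qu=\big(\langle\varphi_n^*,u\rangle\big)_n,\qquad Fu=-\sum_n(\Theta Qu)(n)\,\varphi_n^*.$$

Then $E$ is an isomorphic embedding, $QEx=x$, and $F$ is $Lc'$-Lipschitz. The set $D_0=E\Delta$ is bounded, closed and convex. For $x\in\Delta$, put $u=Ex$ and $v=E\Theta x\in D_0$. Then

$$\langle Fu,v-u\rangle+a(u,v-u)=-|x-\Theta x|_2^2\le-2\kappa,$$

where $\kappa>0$ does not depend on $x$. The left side is Lipschitz in $u$ on bounded sets, uniformly for $v\in D_0$. Hence (3.1) holds for $D=\{u:\operatorname{dist}(u,D_0)\le r\}$ when $r>0$ is small.

Now let $\mu>d$. Take any $F$ and $D$ constructed above, and replace $F$ by $u\mapsto\varepsilon Fu-(1-\varepsilon)a(u,\cdot)$. This multiplies the left side of (3.1) by $\varepsilon$. For small $\varepsilon>0$, the new Lipschitz constant is less than $\mu$. $\square$

For $\theta\ge1$, let $B_\theta$ be $\ell_2$ with the equivalent norm and the form

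$$\|x\|=\max\{|x|_\infty,\ \theta^{-1/2}|x|_2\},\qquad a(x,y)=\sum_nx(n)y(n).$$

The weakly null sequence $(e_n)$ shows that $c=c_e=1$. Vectors with many equal coordinates show that $d=\theta$.

**THEOREM 3.2.** *If $\mu<\min\{\theta,4\}$, then every $\mu$-admissible problem in $B_\theta$ has a solution.*

*Proof.* Take $(u_k)$ from Lemma 2.5. By Lemma 2.6, there is a subsequence $u_{k_n}=w+b_n$ with $b_n\rightharpoonup0$ and $\Gamma(b_n)\to0$. We may assume that $|b_n|_2\to r$ and $|b_n|_\infty\to s$. The two largest moduli of the coordinates of $b_n$ both tend to $s$, so $2s^2\le r^2$. Since $b_n\rightharpoonup0$,

$$\lim_n\lim_m|b_n-b_m|_2^2=2r^2,\qquad\lim_n\lim_m|b_n-b_m|_\infty=s.$$

Lemma 2.5(3) now gives

$$2r^2\le\mu\max\Big\{s^2,\frac{2r^2}{\theta}\Big\}\le\frac{\mu}{\min\{4,\theta\}}\,2r^2.$$

Hence $r=0$, and $w$ solves (2.1) by Lemma 2.5(2). $\square$

**THEOREM 3.3.** *For every infinite-dimensional Banach space $B$ with a coercive continuous bilinear form $a$,*

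$$c_e\le\mu^*(B,a)\le\min\{d,4c_e\}.$$

*For every prescribed ratio $d/c_e=\theta\ge1$, each bound is attained by some pair $(B,a)$ with $c=c_e$.*

*Proof.* The upper bound is Theorem 3.1. By Theorem 3.2, it is attained by $B_\theta$.

Let $\mu<c_e$. There are $\kappa>0$ and a closed subspace $Y$ of finite codimension on which $q(h)\ge\kappa|h|^2$. Take a subsequence $w+b_n$ of the sequence in Lemma 2.5, with $b_n\rightharpoonup0$ and $|b_n|\to r$. For suitable $m(n)>n$, the vectors $h_n=b_n-b_{m(n)}$ satisfy $|h_n|^2\to2r^2$ and $\limsup q(h_n)\le0$. They are weakly null, so $\operatorname{dist}(h_n,Y)\to0$. Therefore $2\kappa r^2\le0$, and $w$ is a solution.

Finally, equip the Hilbert sum $\ell_2\oplus\ell_2$ with the form

$$a((x,y),(x',y'))=\langle x,x'\rangle+\theta\langle y,y'\rangle.$$

Here $c=c_e=1$ and $d=\theta$. Theorem 3.1, applied in the first summand, gives $\mu^*\le1$. $\square$

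**COROLLARY 3.4.** *Every mapping $\Theta:c_0\to\ell_1$ with bounded range and Lipschitz constant less than $4$ has a fixed point. The number $4$ cannot be increased.*

*Proof.* Apply Theorem 3.2 in $B_4$, with $F=-\Theta$, $\eta(u,v)=u-v$, $f=0$, and a closed $\ell_2$-ball $D$ containing the range of $\Theta$. Taking $v=\Theta u$ in (2.1) gives $u=\Theta u$. Sharpness follows from Lemma 2.7. $\square$

Now let $\eta(u,v)=u-v$ and $F=\Psi'$, where $\Psi\in C^1(B)$. Consider the energy

$$W(u)=\tfrac12a(u,u)+\Psi(u)+f(u).$$

When $a$ is symmetric, minimizers of $W$ on $D$ solve (2.1). The next result shows that the sharp universal factor for their existence is three.

**THEOREM 3.5.** (a) *For every infinite-dimensional $(B,a)$ and every $\mu>3c_e$, there is a $\mu$-admissible problem of this type whose energy has no minimizer on $D$.*

(b) *In $B_\theta$, the energy of every $\mu$-admissible problem of this type has a minimizer if $\mu<(1/3+1/\theta)^{-1}$.*

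*Proof.* (a) Choose $\kappa>1$ and $c'>c_e$ with $3\kappa c'\le\mu$, and numbers $1<\kappa_n<\kappa$ tending to $\kappa$. With $\varphi_n$ from Lemma 2.8 and $E$ as above, put

$$D=E\{x\ge0:|x|_1\le1\},\qquad f=0,\qquad\Psi(u)=-\tfrac12\sum_n\kappa_n(u,\varphi_n)^3.$$

For $u=Ex$ and $v=Ey$ in $D$,

$$\langle Fu-Fv,u-v\rangle=-\tfrac32\sum_n\kappa_n\big(x(n)+y(n)\big)\big(x(n)-y(n)\big)^2\ge-3\kappa|x-y|_\infty^2\ge-\mu\|u-v\|^2.$$

Moreover,

$$2W(Ex)=\sum_nx(n)^2\big(1-\kappa_nx(n)\big)\ge-\sum_n(\kappa_n-1)x(n)>1-\kappa,$$

whereas $2W(\varphi_n)=1-\kappa_n\to1-\kappa$.

(b) By (H1) and (H4), $W$ is bounded below on $D$, and

$$W(u)\le\tfrac12\big[W(u+h)+W(u-h)\big]-\tfrac12q(h)\qquad(u\pm h\in D).\tag{3.2}$$

Take a minimizing sequence $w+b_n$ with $b_n\rightharpoonup0$ and $|b_n|_2\to r$. Fix $m$. Average $2^m$ of its terms by successive pairing, applying (3.2) at every stage. At stage $j$, each $h$ is $2^{-j}$ times a signed sum of $2^j$ of the vectors $b_n$.

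Let the chosen indices tend to infinity one after another. Then $|h|_2^2\to2^{-j}r^2$ and $\limsup|h|_\infty^2\le4^{-j}r^2$. Since the final average has energy at least $\inf_DW$,

$$r^2\sum_{j=1}^m\Big[2^{-j}-\mu\big(4^{-j}+2^{-j}/\theta\big)\Big]\le0.$$

As $m\to\infty$, the sum tends to $1-\mu(1/3+1/\theta)>0$. Hence $r=0$, and $w$ is a minimizer by lower semicontinuity. $\square$

*Remark 3.6.* Theorem 3.2 includes problems outside the compactness theories of [2, 5, 12]. Let $2<\mu<4$, and work in $B_4$ with $\eta(u,v)=u-v$, $f=0$ and

$$D=\{x\ge0:|x|_1\le1\},\qquad(Fx)(n)=-\frac\mu2\Big(x(n)-\sup_{k\ne n}x(k)\Big)^+.$$

The argument for (2.7) shows that this problem is $\mu$-admissible. Every $e_n$ is a solution. The solution set is therefore noncompact, so it is not the fixed point set of a condensing mapping. Also $e_n\rightharpoonup0$ and $\langle e_n+Fe_n,e_n\rangle=1-\mu/2<0$, so $I+F$ is not pseudomonotone in the sense of Brezis.

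*Remark 3.7.* On bounded sets, Theorems 3.2 and 3.3 improve the existence part of [11, Theorem 3.2], and Theorem 3.1 limits any further improvement. The construction of [10], combined with Lemma 2.8, would give an upper bound with an unspecified constant in place of $4$; see also [8] for Lipschitz mappings without fixed points. The new points here are the value $4$, the matching existence theorem, and the factor $3$ for minimizers. We make no assertion at the endpoint $\mu=\mu^*$, and we do not compute $\mu^*$ for every individual pair $(B,a)$.
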